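# A Short Proof of Sparsistency for Varying-coefficient Models with Structural Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolar, Song and Xing state that their two-step TDB-Lasso recovers both the jump points and the relevant covariates of a piecewise constant regression model. We give a short, self-contained proof under their sparse eigenvalue and jump size conditions. Its core is a single inequality for the weighted Lasso, used once to retain true jumps and once to discard false ones. No bound on the size of the selected set is needed. We specify the tuning and the units that the original statements leave open, and we replace one conclusion, which is false as printed, by an error bound. We also show that the original eigenvalue condition can hold only for a single covariate, although our main argument applies to general design matrices.

## 1 Introduction

We study the regression model

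$$Y_i=\mathbf X_i'\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which $\mathbf X_i\in\mathbb R^p$ and the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the design. The vector $\beta(t_i)$ is sparse, and it is constant on each of $B$ unknown blocks of consecutive times. The task is to find the blocks and the support of $\beta$ on each.

The TDB-Lasso of Kolar, Song and Xing [4] locates the jumps by running a Lasso with random penalty weights many times and keeping the variables that are almost always selected. It then fits an ordinary Lasso on each estimated block. Theorem 1 of [4] asserts that the first step finds the jumps exactly. Theorem 2 asserts that the whole procedure selects the correct model.

Our proof rests on one observation. Suppose that in some run every true variable happens to receive the lightest penalty. Then the prediction error is small, *whatever the other weights are*. By Cauchy–Schwarz, no column is strongly correlated with the residual, so every heavily penalized variable is left out. A given false variable is therefore rejected on an event that involves only its own weight and those of the true variables.

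We prove both theorems with the original constants in the hypotheses and a slightly better probability bound, subject to three qualifications.

- Theorem 1 of [4] does not fix the penalty, the law of the weights, the number of runs or the type of bootstrap. We fix them, since the statement is false for some natural choices.
- We read the second step with an averaged loss and with covariates standardized within blocks. Without standardization, no method can reach the stated signal threshold.
- Equation (17) of [4] asserts an estimation error of exactly zero. This is false, and we prove an $\ell_1$ error bound in its place.

The closest earlier work is that of Meinshausen and Bühlmann [6], whose Theorem 2 is the template for Theorem 1 of [4]. The randomized Lasso is theirs, as is the idea that a false variable need only be rejected in a small fraction of runs. Their argument bounds the sparse eigenvalues of the reweighted design and uses a theorem of Zhang and Huang [10] to limit the size of the selected set. It then shows that an irrepresentable condition sometimes holds for that random set. Our proof needs none of these three steps. The second theorem of [4] follows Bunea [2]. We have not seen the appendix of [4], so our comparison is with these sources.

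Our tools are standard. The basic inequality and the grouping of coordinates by size come from [1, 3]. Van de Geer, Bühlmann and Zhou [8] give weighted versions, and they use prediction error to control the false positives of the adaptive Lasso. For the second step we use the restricted-solution argument of [9] with a sup-norm bound under coherence, as in [5].

## 2 Preliminaries

We condition on the $n\times p$ design $\mathbf X$, whose columns have unit length as in [4]. Our bounds hold for every realization that satisfies the assumptions. The blocks $\mathcal B_1,\dots,\mathcal B_B$ are the maximal runs of indices on which $\beta(t_i)$ is constant. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $h_S$ for the vector $h$ with its entries outside $S$ set to zero.

For a matrix $A$ and a real number $m\ge1$, the sparse eigenvalues in the sense of [4], and their ratio, are

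$$\varphi=\min_{0<\|v\|_0\le m}\frac{\|Av\|}{\|v\|},\qquad \Phi=\max_{0<\|v\|_0\le m}\frac{\|Av\|}{\|v\|},\qquad r=\frac{\Phi}{\varphi}. \tag{2}$$

We allow $m$ to exceed the number of columns. Given $\lambda>0$ and weights $W_k\in(0,1]$, a weighted Lasso solution is any

$$\hat\theta\in\operatorname*{argmin}_{v}\ \|y-Av\|^2+2\lambda\sum_k\frac{|v_k|}{W_k}. \tag{3}$$

The following deterministic lemma is the main step. All proofs are in the Appendix.

**Lemma 1.** *Let $y=A\theta+\xi$, where $A$ has $N$ columns and $\varphi>0$, the support $S$ of $\theta$ has size $J\ge1$, and $\|A'\xi\|_\infty\le\lambda/2$. Assume that*

$$m\ge N\qquad\text{or}\qquad \sqrt m\ge48r^2J, \tag{4}$$

*and put $a=1/(4r\sqrt J)$. Every solution of (3) has the following properties.*

*(i) If $W_k\ge a$ for all $k\in S$, then $\|\hat\theta_S-\theta_S\|\le24\lambda J\Phi/\varphi^3$.*

*(ii) If $W_k=1$ for all $k\in S$, then $\hat\theta_l=0$ for every $l$ with $W_l\le a$.*

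## 3 The two-step procedure

Let $D$ be the $n\times n$ difference matrix, defined by $(Dv)_i=v_i-v_{i-1}$ with $v_0=0$. Its operator norm is at most 2. Put $N=np$, and stack the differenced coefficient paths into $\beta^\dagger\in\mathbb R^N$. Applying $D$ to (1) gives

$$Y^\dagger=DY=\mathbf X^\dagger\beta^\dagger+D\epsilon,\qquad \mathbf X^\dagger=(\mathbf X_1^\dagger,\dots,\mathbf X_p^\dagger),\qquad \mathbf X_k^\dagger=D\operatorname{diag}(X_{1k},\dots,X_{nk})D^{-1}.$$

Let $\mathcal J^\dagger$ be the support of $\beta^\dagger$ and let $J=|\mathcal J^\dagger|$. From now on, $\varphi,\Phi,r$ and $a$ refer to $A=\mathbf X^\dagger$ and $m=CJ^2$, with $C$ as in A1 below.

1. **Estimate the blocks.** For $b=1,\dots,M$, form $Y^{(b)}=Y+\epsilon^{(b)}$ with independent $\epsilon^{(b)}\sim N(0,\sigma_*^2I)$, where $0\le\sigma_*\le\sigma$. Draw fresh independent weights, each equal to $a$ with probability $1/(2J)$ and to 1 otherwise. Solve (3) with $y=DY^{(b)}$ and $\lambda=\lambda_2$. Let $\hat{\mathcal J}^\tau$ be the set of coordinates selected in at least $\tau M$ runs. Start a new block at each time that occurs in this set.

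2. **Estimate the coefficients.** On each estimated block $\mathcal B$, rescale the columns of $\mathbf X_{\mathcal B}$ to have mean square one, and call the result $\mathbf Z_{\mathcal B}$. On the $j$th block, let $\hat\gamma_j$ minimize

$$|\mathcal B|^{-1}\|Y_{\mathcal B}-\mathbf Z_{\mathcal B}\gamma\|^2+2\lambda_1\|\gamma\|_1. \tag{5}$$

The choice $\sigma_*=\sigma$ is the parametric bootstrap around the unpenalized fit, which interpolates the data under A1. The choice $\sigma_*=0$ randomizes only the weights. The scaling in Step 2 is that of [2].

## 4 Theoretical analysis

### 4.1 Recovering the jumps

The condition that [4] places on the transformed design is the following.

**A1:** For some $C>1$ and $\kappa\ge10$, the sparse eigenvalues of $\mathbf X^\dagger$ of order $m=CJ^2$ satisfy $\Phi/\varphi^{3/2}<\sqrt C/\kappa$. In particular, $\varphi>0$.

**Lemma 2.** *If A1 holds and $J\ge2$, then $p=1$ and $\varphi\le\min_i|X_{i1}|\le n^{-1/2}$.*

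So A1 is much more restrictive than it appears, although Section 5 shows that it can hold. We use Lemma 2 only to check numerical conditions.

**Theorem 1.** *Assume A1, $N>10$ and $J\ge7$. Let $\alpha^2=\nu\varphi/(CJ^2)$ with $\nu\in(7/\kappa,1/\sqrt2)$, and let $\sigma^{\dagger2}\ge\max_i\operatorname{Var}(Y_i^\dagger)$. Suppose that*

$$\min_{k\in\mathcal J^\dagger}|\beta_k^\dagger|\ge0.3(CJ)^{3/2}\lambda_{\min},\qquad \lambda_{\min}=2\sigma^\dagger(\sqrt C\,J+1)\sqrt{\frac{\log N}{n}}. \tag{6}$$

*Put $\lambda_0=14\sigma^\dagger\Phi\sqrt{\log N}$, and run Step 1 with any*

$$\lambda_0\le\lambda_2\le15J^{3/2}\lambda_0,\qquad 64J\log N\le M\le N^4.$$

*Then the weights lie in $[\alpha,1]$, as the algorithm of [4] requires. With $\delta_J=1/(8J)$,*

$$\mathbb P\big(\hat{\mathcal J}^\tau=\mathcal J^\dagger\ \text{ for all }\tau\in[1-\delta_J,1]\big)\ge1-\frac3{np}.$$

**Remark:** The bound stated in [4] is $1-5/(np)$, with an unspecified $\delta_J$. The range for $M$ is nonempty because $J\le N$ and $N>10$. Our proof that no false jump is kept also applies to every $\lambda_2\ge\lambda_0$, and with $\alpha$ in place of $a$.

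### 4.2 Recovering the covariates

Let $\gamma_j$ be the coefficient vector on $\mathcal B_j$ in the units of Step 2, so that $Y_{\mathcal B_j}=\mathbf Z_{\mathcal B_j}\gamma_j+\epsilon_{\mathcal B_j}$. Rescaling does not change its support, which we call $S_j$. Write $\hat S_j$ for the support of $\hat\gamma_j$, and put $\Sigma^j=\mathbf Z_{\mathcal B_j}'\mathbf Z_{\mathcal B_j}/|\mathcal B_j|$.

**A2:** For some $d\in(0,1]$, we have $|\Sigma^j_{kl}|\le d/|S_j|$ for all $j$, all $k\in S_j$ and all $l\ne k$.

**Theorem 2.** *Assume A2 and the conditions of Theorem 1, and take $\tau\in[1-\delta_J,1]$. Let $K=\max_j|S_j|$ and $\rho=\min_j|\mathcal B_j|$, and let $L$ bound the absolute entries of the matrices $\mathbf Z_{\mathcal B_j}$. Suppose that $\delta_n\in(0,1)$ and*

$$\lambda_1\ge4L\sigma\sqrt{\frac{\log(2Kp/\delta_n)}{\rho}}\ \vee\ 8L\frac{\log(4Kp/\delta_n)}{\rho},\qquad \min_j\min_{k\in S_j}|\gamma_{j,k}|\ge2\lambda_1.$$

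*Then for each $j$, with probability at least $1-3/(np)-\delta_n$, all estimated blocks are correct and*

$$\hat S_j=S_j,\qquad \|\hat\gamma_j-\gamma_j\|_1\le2K\lambda_1.$$

*In particular, if $n\to\infty$ and $\delta_n\to0$, then*

$$\mathbb P(\hat B=B)\to1,\qquad \min_j\mathbb P\big(\|\hat\gamma_j-\gamma_j\|_1\le2K\lambda_1\big)\to1,\qquad \min_j\mathbb P(\hat S_j=S_j)\to1.$$

The first and third limits are (16) and (18) of [4]. The second replaces (17), and it gives $\ell_1$ consistency whenever $K\lambda_1\to0$.

## 5 Practical considerations

This section explains the qualifications made in the Introduction. The proofs do not depend on it.

Take $p=1$ and $X_{i1}=n^{-1/2}$, a possible realization of a normalized random sign design. Then $\mathbf X^\dagger=n^{-1/2}I$, and A1 holds with $J=7$, $\kappa=10$ and $C=101\sqrt n$. Let $\sigma=1$ and $\sigma^\dagger=\sqrt2$. Let the jumps satisfy (6) and have the order of its threshold, which is $\sqrt{n\log n}$. A run selects $i$ exactly when $|y_i|>\sqrt n\,\lambda_2/W_i$, and $\|y\|_\infty=O_P(\sqrt{\log n})$.

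**The penalty.** Section 5 of [4] suggests that any $\lambda_2$ above $\lambda_{\min}$ will do. Here $\sqrt n\,\lambda_{\min}\asymp n^{1/4}\sqrt{\log n}$, so with probability tending to one such a run selects nothing.

**The bootstrap.** If the rows of $(\mathbf X^\dagger,Y^\dagger)$ are resampled with replacement, a given true column becomes zero with probability tending to $1/e$. The conclusion then fails at $\tau=1$.

**The units.** Take blocks of length of order $n$, and let $\delta_n=1/n$. In the original units, $L=n^{-1/2}$, and Theorem 2 would admit a block coefficient of order $\sqrt{\log n}/n$. Setting it to zero moves the mean of $Y$ by $o(1)$ in Euclidean norm. No procedure can consistently distinguish these two models.

**Exact estimation.** For $p=1$, the solution of (5) on any given block is a soft-thresholded Gaussian variable, whose only atom is at zero. If all $\gamma_j$ are nonzero, then $\mathbb P(\hat\gamma_j=\gamma_j)=0$ for every $j$, contrary to (17) of [4].

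**The smaller weight.** One cannot simply replace $a$ by $\alpha$. In the example, $\sqrt n\,\lambda_0/\alpha\asymp\sqrt{n\log n}$, so a true jump that draws the weight $\alpha$ is lost with probability tending to one.

This last failure persists if the transformed columns have length near one, the noise is $D\epsilon/\sqrt n$, and $\lambda=\lambda_{\min}$. Take $J=7$, $\kappa=10$, $C=160^2$ and $c=2/\sqrt m$. The covariate $(1,\dots,1,1+c)'$ gives $A=I+ce_n\mathbf1'$. For $m$-sparse $v$, any partial sum of the entries of $cv$ is at most twice the norm of the corresponding entries of $v$. This gives $\Phi\le3$ and, on solving for $v_n$, also $\varphi\ge1/3$. Hence A1 holds. Since $A$ fixes $e_1-e_2$, we have $\varphi\le1$ and $1/\alpha>\sqrt m$.

Let the jumps equal the threshold in (6), with one at time $n$. Suppose that $W_n=\alpha$ and that a fixed positive fraction of the weights equal 1. If $n$ is selected, the residual $R$ satisfies $(1+c)|R_n|=\lambda/\alpha$, so $c|R_n|\ge3\lambda/2$. Each $i<n$ with $W_i=1$ satisfies $|R_i+cR_n|\le\lambda$, so $|R_i|\ge\lambda/2$. Thus $\|R\|^2\gtrsim n\lambda^2\asymp\log n$, whereas the objective at the true vector is $O_P(1)$. The jump at $n$ is therefore lost with probability tending to one.

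## 6 Discussion

The analysis of the randomized Lasso becomes short once we look only at the weights of the true variables and one false variable. The selection argument holds for any matrix satisfying (4), including matrices with far more columns than rows. It requires only that the penalty dominate the noise and that the nonzero coefficients exceed $24\lambda J\Phi/\varphi^3$. The argument for Step 2 likewise holds for every $p$ when $d\le1/4$.

The restriction to $p=1$ comes from imposing A1 on the differenced design, and it is already present in the statements of [4]. A related obstruction for the fused Lasso is studied in [7]. Exact jump recovery with several covariates would need a different assumption or a different first step, and we make no claim about it.

## Appendix

Besides the subgradient conditions for a convex minimum, we use two elementary tail bounds. A centered Gaussian $G$ of variance at most $s^2$ satisfies $\mathbb P(|G|\ge t)\le2e^{-t^2/(2s^2)}$. A binomial $V$ of mean at least $\mu$ satisfies $\mathbb P(V\le\mu/2)\le e^{-\mu/8}$.

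### Proof of Lemma 1

Put $h=\hat\theta-\theta$ and $w=\min_{k\in S}W_k$. In both parts of the lemma, $a\le w\le1$. The subgradient conditions are

$$A'(\xi-Ah)=\lambda u,\qquad |u_k|\le1/W_k,\qquad u_k=\operatorname{sign}(\hat\theta_k)/W_k\ \text{ if }\hat\theta_k\ne0. \tag{7}$$

For $k\notin S$ we have $h_ku_k\ge|h_k|$. Taking the inner product of (7) with $h$ therefore gives

$$\|Ah\|^2+\frac\lambda2\|h_{S^c}\|_1\le\Big(\frac\lambda2+\frac\lambda w\Big)\|h_S\|_1\le\frac{3\lambda\sqrt J}{2w}\|h_S\|. \tag{8}$$

We claim that $\varphi\|h_S\|\le2\|Ah\|$. This is immediate if $m\ge N$. Otherwise let $q=\lceil m/4\rceil$, so that $J+q\le m$ by (4). List $S^c$ in decreasing order of $|h_k|$ and cut it into groups $G_1,G_2,\dots$ of size $q$, the last possibly smaller. Then $\|h_{G_{l+1}}\|\le\|h_{G_l}\|_1/\sqrt q$. Using the triangle inequality and then (8),

$$\varphi\|h_S\|\le\|Ah_{S\cup G_1}\|\le\|Ah\|+\frac{2\Phi}{\sqrt m}\|h_{S^c}\|_1\le\|Ah\|+\frac{6\Phi\sqrt J}{a\sqrt m}\|h_S\|.$$

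The last coefficient equals $24r^2J\varphi/\sqrt m$, which is at most $\varphi/2$ by (4). This proves the claim.

Substituting the claim into (8) yields

$$\|Ah\|\le\frac{3\lambda\sqrt J}{w\varphi}. \tag{9}$$

For (i), the claim and (9) with $w\ge a$ give $\|h_S\|\le6\lambda\sqrt J/(a\varphi^2)=24\lambda J\Phi/\varphi^3$.

For (ii), use (9) with $w=1$. Every column of $A$ has norm at most $\Phi$, so for every $l$,

$$|u_l|\le\tfrac12+\Phi\|Ah\|/\lambda\le\tfrac12+3r\sqrt J<1/a.$$

If $W_l\le a$, then (7) forces $\hat\theta_l=0$. ∎

### Proof of Lemma 2

The last column of each $\mathbf X_k^\dagger$ is a multiple of $e_n$. If $p\ge2$, two columns of $\mathbf X^\dagger$ are thus linearly dependent, so $\varphi=0$, contrary to A1.

For $p=1$, the nonzero vector $De_i$ has at most two nonzero entries and satisfies $\mathbf X^\dagger De_i=X_{i1}De_i$. Hence $\varphi\le\min_i|X_{i1}|$. This is at most $n^{-1/2}$ because the column has unit length. ∎

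### Proof of Theorem 1

*Constants.* By A1 and Lemma 2, we have $N=n$ and

$$\frac{\Phi^2}{\varphi^3}<\frac C{100},\qquad 1\le r^2<\frac{C\varphi}{100}\le\frac{C}{100\sqrt n}. \tag{10}$$

If $m<N$, then $r^2<C/(100\sqrt m)=\sqrt C/(100J)$. So (4) holds in all cases. Also $\alpha^2\le1/m\le1/(16r^2J)=a^2$, so the weights lie in $[\alpha,1]$. Finally, (10) gives $C>100\sqrt n$, and therefore

$$\frac{24\lambda_2J\Phi}{\varphi^3}<60\,CJ^{5/2}\sigma^\dagger\sqrt{\log N}\le0.6\,C^2J^{5/2}\sigma^\dagger\sqrt{\frac{\log N}n}\le\min_{k\in\mathcal J^\dagger}|\beta_k^\dagger|. \tag{11}$$

The first step uses $24\cdot15\cdot14/100<60$, and the last uses (6).

*Noise.* Run $b$ has noise $\xi^{(b)}=D(\epsilon+\epsilon^{(b)})$. Since $\sigma^2+\sigma_*^2\le2\sigma^2\le\sigma^{\dagger2}$, each coordinate of $\mathbf X^{\dagger\prime}\xi^{(b)}$ is a centered Gaussian of variance at most $4\sigma^{\dagger2}\Phi^2$. It exceeds $\lambda_0/2$ in absolute value with probability at most $2N^{-49/8}$. There are $NM\le N^5$ such coordinates in total. So with probability at least $1-2/N$, Lemma 1 applies to every run.

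*Weights.* Fix $l\notin\mathcal J^\dagger$. Call a run *good for $l$* if $W_l=a$ and all weights on $\mathcal J^\dagger$ equal 1. The runs are good for $l$ independently, each with probability

$$\frac1{2J}\Big(1-\frac1{2J}\Big)^J\ge\frac1{4J}=2\delta_J.$$

The probability that at most $\delta_JM$ runs are good for $l$ is thus at most $e^{-M/(32J)}\le N^{-2}$. So with probability at least $1-1/N$, every $l\notin\mathcal J^\dagger$ has more than $\delta_JM$ good runs.

*Conclusion.* Both events hold with probability at least $1-3/N$. By Lemma 1(i) and (11), every true coordinate is then selected in all runs. By Lemma 1(ii), every false coordinate is absent from its good runs, so it is selected in fewer than $(1-\delta_J)M$ runs. Hence $\hat{\mathcal J}^\tau=\mathcal J^\dagger$ for all $\tau\in[1-\delta_J,1]$. ∎

### Proof of Theorem 2

By Theorem 1, the estimated blocks are correct with probability at least $1-3/N$. By a union bound, it suffices to show that (5), solved on the true block $\mathcal B_j$, succeeds with probability at least $1-\delta_n$.

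Lemma 2 gives $p=1$, so $\Sigma^j$ has no off-diagonal entries and A2 holds with $d=1/4$. The rest of the proof works for any $p$ with this value of $d$. We drop the index $j$.

Put $z=\mathbf Z_{\mathcal B}'\epsilon_{\mathcal B}/|\mathcal B|$. Its coordinates are centered Gaussians of variance at most $\sigma^2/\rho$. Since $L\ge1$ and $K\ge1$,

$$\mathbb P(\|z\|_\infty\ge\lambda_1/2)\le2p\,e^{-\rho\lambda_1^2/(8\sigma^2)}\le2p\Big(\frac{\delta_n}{2Kp}\Big)^2\le\delta_n.$$

Suppose that $\|z\|_\infty<\lambda_1/2$. Let $\gamma+g$ minimize (5) among vectors supported in $S$. By A2,

$$|(\Sigma g)_l-g_l|\le\tfrac14\|g\|_\infty\qquad\text{for every }l.$$

For $l\in S$, the subgradient conditions give $|z_l-(\Sigma g)_l|\le\lambda_1$. Hence $\frac34\|g\|_\infty<\frac32\lambda_1$, that is, $\|g\|_\infty<2\lambda_1$. It follows that $\gamma+g$ has support exactly $S$ and that $\|g\|_1\le2K\lambda_1$.

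For $l\notin S$,

$$|z_l-(\Sigma g)_l|\le|z_l|+\tfrac14\|g\|_\infty<\lambda_1,$$

so $\gamma+g$ also minimizes (5) without the restriction. All minimizers have the same fitted values, by strict convexity of the squared loss. The last strict inequality therefore forces each of them to vanish outside $S$. Since $\Sigma_{SS}$ is strictly diagonally dominant, it is invertible, and $\hat\gamma=\gamma+g$ is the unique minimizer. ∎
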